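# Finite Prompts Trigger the Specialized Stage: Provable Feature Learning from Context Fluctuations in ReLU Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of attention usually take the prompt to be long and treat the sampling fluctuations of the context as an error. We show that these fluctuations can be the only reason a feature is learned. We study one normalized ReLU attention head on the specialized features of Gong, Li, Liu and Teng. More generally, we allow $k$ orthogonal copies of any labeled cluster of radius $r$ whose labels are uncorrelated with affine functions. With an infinite prompt, gradient flow from a Gaussian initialization never moves. With any finite prompt length $L\ge r^{-7}$, and with $k$ a large constant, the loss stays near $\log 2$ until time $4k^2L\log(1/r)$ and then, with high probability, collapses within a window of length $O(L)$. It falls to nearly zero for clusters in convex position, and to nearly its global minimum for the original three-point cluster. The long-prompt and long-time limits therefore do not commute. For a single cluster and every $L\ge1$, learning starts with constant probability at time $\Theta(L\log(1/r)+r^{-2})$.

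**Index Terms.** In-context learning, prompt length, two-stage learning, feature learning, global convergence.

## I. Introduction

Transformers often acquire coarse features early and fine features much later. Gong, Li, Liu and Teng [1] model this with a ReLU attention layer whose tokens have two components. The *elementary* component $\mathcal P$ is linearly separable. The *specialized* component $\mathcal Q$, adapted from [2], consists of three nearly identical tokens: $z$ with label $+1$ and $z\pm\zeta$ with label $-1$, where $r=\|\zeta\|$ is small. Their analysis takes the prompt length $L$ to be large and bounds finite-length effects as errors.

For $\mathcal Q$, this convention hides something. Its labels are uncorrelated with every affine function of the token, and at a random initialization the ReLU is affine on the whole cluster. In an infinite prompt the contributions of the two classes cancel, and so do their gradients. All that remains of the gradient is the error term.

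> **The key question:** Can the sampling error of a finite prompt, by itself, make attention learn specialized knowledge that an infinite prompt never teaches?

We prove that it can. The weight matrix splits into blocks, one for each pair of clusters. A random prompt contains slightly unequal numbers of positive and negative examples, so a block with positive scores adds variance to the prediction. Training reduces this variance by sliding the block toward the kink of the ReLU, where the nonlinear feature becomes visible.

The blocks reach the kink at different times, and this leads to global convergence. We show that the loss can stall only near finitely many values, whose number does not depend on $k$, $r$ or $L$. A suitable arriving block pushes the loss below its current value. A bounded number of arrivals therefore suffices. The argument uses no injected noise and no annealing, and the model size does not grow as $r\to0$.

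Our results concern population gradient flow on the loss of the specialized component, the population counterpart of the loss $K^2$ in [1]. We do not reanalyze $\mathcal P$, and we use no result of [1].

*Organization of Our Paper.* Section II reviews earlier work and Section III defines the model. Section IV states the theorems and a consequence for the spectrum of the weights. Section V concludes, and the Appendix contains the proofs.

## II. Related Work

*Stage-wise Learning of Fine-Scale Features.* Li, Wei and Ma [2] introduced the three-point feature for two-layer networks. Their width is polynomial in $1/r$, so many neurons have a kink inside the cluster from the start. Gong et al. [1] carried the feature over to the normalized ReLU attention of [3], trained with injected noise and an annealed step size. In our setting no kink meets a cluster initially, and the cluster has general geometry.

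*Finite and Infinite Prompts.* For linear attention, finite prompts add a ridge-like correction of order $1/L$ to the learned predictor [4]. For softmax attention, Boursier and Boyer [5] prove under regularity assumptions that the limiting risk at large $L$ is at most the infinite-prompt limiting risk plus $o(1)$. That comparison is one-sided. We show that for ReLU attention the finite prompt can win by the entire initial loss, however large $L$ is. Zucchet et al. [6] derive a plateau that grows with sequence length, because one relevant token is diluted among many. In their model a weak signal is present from the start. In ours the mean prediction is exactly zero throughout the plateau.

*Noise as a Regularizer.* Noise in the input acts as a variance penalty [7], weighted by the curvature of the loss [8]. Zhang and Xu [9] show that the dropout penalty reorganizes ReLU neurons. Our drift toward the kink is an instance of this principle. What we add is that the penalty created by the prompt leads to global convergence at a sharp time.

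*Feature Learning at Bounded Width.* Global convergence of narrow two-layer ReLU networks is known for orthogonal or weakly correlated inputs [10], [11]. Our clusters consist of nearly parallel inputs. Kunin et al. [12] describe training as the successive activation of dormant neurons, and prove this description exact for diagonal linear networks. Our blocks also activate in succession, but their timing comes from the prompt rather than from a vanishing initialization. Our proofs borrow the dual view of the logistic loss from boosting [13], a sign-pattern argument for scaled projections [14], and the normalized-margin calculation of [15].

## III. Problem Setup

*Notations.* Write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The logistic loss is $\ell(x)=\log(1+e^{-x})$, and $\rho=-\ell'$. We use $0<\ell''=\rho(1-\rho)\le1/4$ and $|\ell'''|\le\ell''$.

### A. Specialized Feature Structure

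A *pattern* consists of distinct points $\xi_1,\dots,\xi_n$ in the unit ball of $\mathbb R^{d_0}$, labels $y_s\in\{\pm1\}$, and probabilities $p_s>0$, such that

$$\sum_s p_sy_s=0,\qquad \sum_s p_sy_s\xi_s=0.\tag{1}$$

A *vertex* is an extreme point of the convex hull of the pattern. Let $\pi<1$ be the total probability of the points that are not vertices.

- The pattern $\mathcal Q$ of [1] has points $-1,0,1$, labels $-,+,-$ and probabilities $\frac14,\frac12,\frac14$. Here $\pi=1/2$.
- Every pattern on a sphere has $\pi=0$. Examples are XOR, all parities of order at least two, and alternating labels on a regular polygon with an even number of sides.

The vocabulary contains $k$ orthogonal copies of the pattern, called *topics*. Put $\phi_s=(1,r\xi_s)$. A token is $e_j\otimes\phi_s\in\mathbb R^d$, where $d=k(d_0+1)$, the topic $j$ is uniform on $[k]$, and independently $s\sim p$. Its label is $y_s$. The center of topic $j$ is $z_j=e_j\otimes(1,0)$. Taking $k=1$ and the pattern $\mathcal Q$ gives the data of [1], restricted to their span and with $\|z\|=1$.

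### B. One-Layer Transformer Architecture

A prompt consists of $L$ independent labeled tokens $(x^{(l)},y^{(l)})$ and an independent query $x$ with label $y$. The prediction and the loss are

$$g_L(V;x)=\frac1L\sum_{l=1}^L y^{(l)}\big(x^{(l)\top}Vx\big)_+,\qquad K_L(V)=\mathbb E\,\ell\big(y\,g_L(V;x)\big).\tag{2}$$

This is the network $g$ of [1], up to factors that rescale $V$ and time. Replacing the average in $g_L$ by its expectation defines $g_\infty$ and $K_\infty$. Jensen's inequality gives $K_L\ge K_\infty$.

The loss is unchanged if all labels of each prompt are multiplied by a fresh random sign. The results thus also cover a task that cannot be solved without reading the context.

### C. Training Procedure

We run the gradient flow $\dot V=-\nabla K_L(V)$ from $V(0)=\tau G$, where $G$ has independent standard Gaussian entries.

The loss is a smooth function of the finitely many numbers $(x'^\top Vx)_+$. A *solution* is an absolutely continuous curve satisfying the flow equation almost everywhere, where the chain rule may use any slope in $[0,1]$ for a ReLU at zero. Solutions exist for all time, and they include all limits of gradient descent as the step size vanishes [16]. Every statement below holds for every solution.

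Split $V$ and $G$ into $k^2$ blocks, where $V^{ji}$ couples keys of topic $j$ with queries of topic $i$. Write a block of $G$ as $\begin{pmatrix}a&\beta^\top\\ \alpha&D\end{pmatrix}$, and call its upper left entry the *corner*. The *scores* of a block are $S_{us}=\phi_u^\top V^{ji}\phi_s$. Initially,

$$S_{us}=\tau\big(a+r\,\alpha\cdot\xi_u+r\,\beta\cdot\xi_s+r^2\xi_u^\top D\xi_s\big).\tag{3}$$

Let $G^+$ be the matrix that keeps the positive corners of $G$ and is zero elsewhere.

## IV. Two-stage Optimization with Finite Prompts

Training has a *silent stage*, in which the weights drift while the mean prediction stays zero, followed by the *specialized stage*, in which the loss falls. Put

$$T=4k^2L\log(1/r),\qquad \delta=\frac{\log^2L}{r^4L}.$$

**Assumption 1.** The pattern and $k$ are fixed, $r\le\tau\le1$, and $0<r\le r_0$.

All statements are for almost every $G$. The threshold $r_0$ and the positive constants $c,C$ may depend on the pattern, on $k$ and on $G$. They never depend on $r,\tau,L$ or the solution. The constants $c_0,C_0$ depend only on the pattern.

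The scales $r=d^{-9/4}$ and $\tau=d^{-1/2}$ of [1] satisfy $r\le\tau\le1$. Theorems 2 and 4 also require $L\ge r^{-7}$, a polynomial lower bound of the kind assumed in [1]. It implies $\delta=O(r^3\log^2(1/r))$.

### A. Silent Stage

**Theorem 1.** *Let $L=\infty$. Then $V(t)=V(0)$ and $K_\infty(V(t))=\log2$ for all $t\ge0$.*

*Messages Behind Theorem 1.* The function $g_\infty$ vanishes on an open cone around $V(0)$. Changing the step size or adding weight decay therefore does not help. Neither does adding the elementary network of [1] to the logit.

*Proof Sketch.* By (3), all scores of a block have the same sign, so (1) cancels its contribution.

**Theorem 2.** *Let $r^{-7}\le L<\infty$. For all $t\le T-CL$:*

**(a.1)** *$g_\infty(V(t);x)=0$ for every token $x$, and $\log2\le K_L(V(t))\le\log2+C/L$.*

**(a.2)** $\big\|V(t)/\tau-G+\big(1-e^{-t/(4k^2L)}\big)G^+\big\|_F\le Cr$.

*Messages Behind Theorem 2.* The loss is flat, but the weights move by an amount of the order of their initial size. Every positive corner decays at rate $1/(4k^2L)$, while the entries that resolve the inside of a cluster barely change. Near time $T$ the corners have shrunk by a factor $r$, and the kink reaches the clusters.

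*Proof Sketch.* We condition on one context token and use (1) to cancel the leading term of the gradient. What remains is a restoring force equal to the score times $\ell''/L$. The tokens of a cluster are nearly parallel, so this force lowers all scores of a block almost equally (Lemma 2).

### B. Specialized Stage

We first treat a single topic, as in [1], with no restriction on the prompt length.

**Theorem 3.** *Let $k=1$. There is an event for $G$ of probability at least $1/4$, and of probability $1/2$ for the pattern $\mathcal Q$, on which the following holds for a constant $c_1>0$. For every $1\le L<\infty$, the first time $t_*$ with $K_L(V(t_*))\le\log2-c_1$ satisfies*

$$c\big(L\log(1/r)+r^{-2}\big)\le t_*\le C\big(L\log(1/r)+r^{-2}\big).$$

*Messages Behind Theorem 3.* Once $L\log(1/r)$ exceeds $r^{-2}$, the waiting time is proportional to the prompt length. For $\mathcal Q$ the probability $1/2$ is optimal, because a block with a negative corner never moves.

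*Proof Sketch.* The first score to reach zero belongs to an extreme key and an extreme query. If their labels agree, crossing the kink lowers the loss (Lemma 3). Homogeneity then amplifies this small gain to a constant in time $O(r^{-2})$.

With more topics, the same single head fits every vertex. This is our main result.

**Theorem 4.** *With probability at least $1-C_0ke^{-c_0k}$ over $G$, for every finite $L\ge r^{-7}$ and every $t\ge T+CL$,*

$$K_L(V(t))\le\pi\log2+C\delta .$$

**Corollary 1.** *Suppose that $\pi=0$, or that the pattern is $\mathcal Q$. On the event of Theorem 4, $K_L(V(t))\le\inf K_L+C\delta$ for the same $L$ and $t$. For fixed $r$ and $\tau$, the solutions $V_L$ at length $L$ satisfy*

$$\lim_{L\to\infty}\lim_{t\to\infty}K_L(V_L(t))=\pi\log2,\qquad \lim_{t\to\infty}\lim_{L\to\infty}K_L(V_L(t))=\log2 .$$

*Messages Behind Theorem 4.* For XOR, for parities, and for every other pattern on a sphere, long finite prompts give nearly zero loss while the infinite prompt stays at chance. Together with Theorem 2 this is a cutoff: the whole descent takes a fraction $O(1/\log(1/r))$ of the waiting time.

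The term $\pi\log2$ cannot be removed. For $\mathcal Q$, convexity of the ReLU forces $K_L\ge\frac12\log2$ for every $V$. In particular, the vanishing empirical loss asserted in [1, Theorem 3] has no population counterpart.

*Proof Sketch.* The query topics decouple, so fix one. For each sign pattern of the scores, the mean margins lie in a subspace of $\mathbb R^n$. These subspaces form a finite family independent of $k$ and $r$. Each determines one critical residual and one critical value of the loss, and the flow is fast unless it is near these (Lemmas 4 and 5). This also bounds the growth of the scores, so the finite-prompt noise stays small (Lemma 6).

While the loss stalls at a critical value, the residual is nearly constant (Lemma 7). If that value exceeds $\pi\log2$, some vertex has positive residual, and a suitable block arriving at that vertex ends the stall. For large $k$, the initialization schedules enough such arrivals to exhaust all critical values.

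### C. Extensions in Spectral Characteristics

Gong et al. associate large eigenvalues of the attention weights with specialized knowledge. The silent stage produces a large singular value before any knowledge is acquired.

**Corollary 2.** *Let $\bar z=k^{-1/2}\sum_jz_j$. With probability at least $1-4e^{-k}$, for all $L$ and $t$ as in Theorem 2,*

$$\Big\|\frac{V(t)}\tau+\big(1-e^{-t/(4k^2L)}\big)\frac{k}{\sqrt{2\pi_0}}\,\bar z\bar z^\top\Big\|_{\rm op}\le C_0\sqrt k,$$

*where $\pi_0=3.14\ldots$.*

*Messages Behind Corollary 2.* For large $k$, a spike of order $k\tau$ leaves a bulk of order $\sqrt k\,\tau$ while the loss is flat. Its direction does not depend on the labels. Its height measures progress through the silent stage.

## V. Conclusion

For fine-scale nonlinear features, the finite-prompt correction to the gradient can decide whether learning occurs at all. It moves the attention scores to the kink, fixes the time of the transition, and activates blocks one after another until every vertex is fitted.

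The results have several limits. Condition (1) is assumed exactly. We do not treat finitely many training prompts, or finite-prompt training with a logit shared with $\mathcal P$. The exponent $7$ is not optimized, and our bound on the required number of topics is doubly exponential in $n^3$. It remains open whether polynomially many topics suffice, and whether Theorem 4 extends to short prompts.

## Appendix: Proofs for Theorems and Corollaries

Throughout, $o(1)$ refers to $r\to0$, uniformly in $\tau$, $L$ and the solution.

### A. Reduction to One Query Topic

We have $K_L(V)=\frac1k\sum_iF(\theta_i)$, where $\theta_i=(V^{1i},\dots,V^{ki})$ is a column of blocks and $F$ is the loss conditional on the query topic. Each column follows the gradient flow of $F$, slowed down by a factor $k$. **We fix a column $\theta=(V^1,\dots,V^k)$ and divide time by $k$.** Write $S^j_{us}$ for its scores.

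If context token $l$ has topic $j_l$ and point $u_l$, the margin of query point $s$ and its mean are

$$\hat m_s=\frac{y_s}L\sum_{l=1}^Ly_{u_l}(S^{j_l}_{u_ls})_+,\qquad m_s=\frac{y_s}k\sum_{j,u}p_uy_u(S^j_{us})_+ .$$

Thus $F=\sum_sp_s\mathbb E\ell(\hat m_s)$, and its infinite-prompt version is $F_\infty=\sum_sp_s\ell(m_s)$. Let $\tilde m_s$ be $\hat m_s$ with the term $l=1$ deleted. Define the residuals $\omega_s=\rho(m_s)$ and $\tilde\omega_s=\mathbb E\rho(\tilde m_s)$.

Condition (1) says $\sum_up_uy_u\phi_u=0$. Hence

$$\text{a block whose scores are all }\ge0\text{ or all }\le0\text{ contributes nothing to }m.\tag{4}$$

For finite $L$, differentiating and conditioning on one context token gives

$$\dot V^j=\frac1k\sum_{u,s}p_up_sy_uy_s\gamma^j_{us}\,\phi_u\phi_s^\top,\qquad \gamma^j_{us}=\sigma^j_{us}\,\mathbb E\rho\Big(\tilde m_s+\frac{y_uy_s(S^j_{us})_+}L\Big),\tag{5}$$

where $\sigma^j_{us}\in[0,1]$ is the slope of the ReLU. An absolutely continuous function has zero derivative almost everywhere on its zero set. So $\frac d{dt}S_+=\sigma\dot S$ almost everywhere, whichever slopes are used, and

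$$\dot F=-\|\dot\theta\|^2\quad\text{almost everywhere}.\tag{6}$$

Finally, put

$$M(t)=1+\max_{t'\le t}\max_{j,u,s}|S^j_{us}(t')|,\qquad\varepsilon(t)=M(t)^2/L .$$

### B. Lemmas

In this subsection $L$ is finite.

**Lemma 1.** *We have $0\le F-F_\infty\le\varepsilon$. For $f\in\{\rho,\ell''\}$ and $|v|\le M/L$, we have $\mathbb Ef(\tilde m_s+v)=f(m_s)+O(\varepsilon)$.*

*Proof.* Both $\hat m_s$ and $\tilde m_s$ have variance at most $\varepsilon$. The mean of $\tilde m_s+v$ is within $2M/L\le2\varepsilon$ of $m_s$. Expand to second order around the means, using $0\le\ell''\le1/4$ and the boundedness of $f'$ and $f''$. ∎

*The motion of one block.* Fix a block and omit $j$ from its scores. By (1), we may subtract $\tilde\omega_s$ from $\gamma_{us}$ in (5). This gives

$$\dot V^j=-\frac1k\sum_{u,s}p_up_sq_{us}\phi_u\phi_s^\top,\qquad
q_{us}=\begin{cases}\dfrac{S_{us}}L\displaystyle\int_0^1\mathbb E\ell''\Big(\tilde m_s+\frac{vy_uy_sS_{us}}L\Big)dv,&S_{us}>0,\\[2mm] y_uy_s(1-\sigma_{us})\tilde\omega_s,&S_{us}\le0.\end{cases}\tag{7}$$

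The corner of $V^j$ has velocity $-\bar q$, where $\bar q=\frac1k\sum_{u,s} p_up_sq_{us}$. Since $|\phi_u\cdot\phi_{u'}-1|\le r^2$,

$$\text{if all }q_{us}\ge0,\text{ then every score has velocity }-(1+O(r^2))\,\bar q.\tag{8}$$

Let $u^*$ minimize $\alpha\cdot\xi_u$ and let $s^*$ minimize $\beta\cdot\xi_s$. Almost surely both are unique and $a\ne0$. Define

$$\mu=S_{u^*s^*},\qquad P_{us}=\alpha\cdot(\xi_u-\xi_{u^*})+\beta\cdot(\xi_s-\xi_{s^*}).$$

Then $P_{us}>0$ except at $(u^*,s^*)$. Let $h_-$ and $h_+$ be the minimum and maximum over $s$ of $\sum_up_uP_{us}$. Both are positive.

Call the block *live* if $a>0$, and *aligned* if in addition $y_{u^*}=y_{s^*}$. The *contact time* $t_c\le\infty$ of a live block is the first time one of its scores vanishes. All blocks of the column share the *clock*

$$\Lambda(t)=\int_0^t\kappa,\qquad\kappa=\frac1{kL}\sum_sp_s\mathbb E\ell''(\tilde m_s)\in\Big(0,\frac1{4kL}\Big].$$

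**Lemma 2 (Drift).** *A block with $a<0$ never moves. A live block satisfies the following.*

*(i) Suppose all $q_{us}\ge0$ almost everywhere on $[0,t]$, and $\mu(t)\ge-\tau$. This holds in particular for $t\le t_c$. Then*

$$S_{us}(t)=\mu(t)+r\tau P_{us}+O(r^2\tau),\qquad\|V^j(t)\|_F=O(\tau),$$

*and the entries other than the corner have moved by $O(r\tau)$.*

*(ii) For almost every $t<t_c$, there is $h\in[h_-,h_+]$ with $-\dot\mu=e^{O(r+1/L)}\kappa\,(\mu+r\tau h)$.*

*(iii) Let $L\ge1/r$. For finite $t\le t_c$, the corner equals $\tau(ae^{-\Lambda(t)}+O(r))$, and $\Lambda(t)\le\log\frac a{rh_-}+o(1)$. If $t_c<\infty$, then $\Lambda(t_c)\ge\log\frac a{rh_+}-o(1)$.*

*Proof.* If $a<0$, all scores are negative by (3), so (5) vanishes near the initial block.

(i) By (8), $\int_0^t\bar q\le2(\mu(0)+\tau)=O(\tau)$. Hence differences of scores change by $O(r^2\tau)$. By (7), the corner changes by $O(\tau)$ and the other entries by $O(r\tau)$. Now use (3).

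(ii) Before $t_c$ the scores are positive and $O(1)$. Since $|\ell'''|\le\ell''$, (7) gives $q_{us}=e^{O(1/L)}S_{us}\mathbb E\ell''(\tilde m_s)/L$. By (i), $\mu\ge0$ and $h_->0$,

$$\sum_up_uS_{us}=(1+O(r))\Big(\mu+r\tau\sum_up_uP_{us}\Big).$$

Sum over $s$ and apply (8).

(iii) Integrating (ii) gives

$$\mu+r\tau h_-\le(\mu(0)+r\tau h_-)e^{-(1-Cr)\Lambda},\qquad \mu+r\tau h_+\ge(\mu(0)+r\tau h_+)e^{-(1+Cr)\Lambda}.$$

Here $\mu(0)=\tau(a+O(r))$ and $\mu\ge0$. By (i), $\mu$ is the smallest score, so $\mu(t_c)=0$. The two bounds on $\Lambda$ follow, because $r\log(1/r)=o(1)$. Also $e^{-(1\pm Cr)\Lambda}=e^{-\Lambda}+O(r)$ uniformly in $\Lambda\ge0$, and the corner equals $\mu+O(r\tau)$. ∎

**Lemma 3 (Crossing).** *Fix $\eta>0$. Suppose an aligned block has $t_c<\infty$, and $\tilde\omega_{s^*}\ge\eta$ on $[t_c,t_c+1]$. Then for small $r$ there is $t_1\in[t_c,t_c+1]$ with*

$$F(t_c)-F(t_1)\ge c\eta r\tau,\qquad \|V^j(t_1)\|_F=O(\tau).$$

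*Proof.* Let $b$ be the smallest positive $P_{us}$. Let $t_1$ be the first time after $t_c$ at which $\mu=-br\tau/2$, or another score of the block vanishes, or $t=t_c+1$.

Because $y_{u^*}=y_{s^*}$, (7) shows that all $q_{us}\ge0$ before $t_1$. Lemma 2(i) therefore applies. It gives the norm bound and keeps the other scores above $br\tau/4$, which excludes the second alternative.

These positive scores make $\bar q>0$. By (8), $\mu$ is strictly decreasing, so it is negative on $(t_c,t_1]$. There $q_{u^*s^*}=\tilde\omega_{s^*}$, so $\bar q\ge c\eta$. Thus $t_1-t_c=O(r\tau/\eta)<1$, and $\mu(t_1)=-br\tau/2$. By (6) and (8),

$$F(t_c)-F(t_1)\ge\int_{t_c}^{t_1}\bar q^2\ge c\eta\int_{t_c}^{t_1}\bar q\ge c\eta\, br\tau/4.\qquad∎$$

*Critical levels.* Give $\mathbb R^n$ the inner product $\langle v,v'\rangle_p=\sum_sp_sv_sv'_s$, and let $\Pi_E$ be the orthogonal projection onto a subspace $E$. Define

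$$\Phi(w)=-\sum_sp_s\log(1-w_s),\qquad\mathcal B=\prod_s[0,1-e^{-1/p_s}].$$

Then $F_\infty=\Phi(\omega)$, and $\Phi$ is Lipschitz on $\mathcal B$. The box $\mathcal B$ contains every $w\in[0,1)^n$ with $\Phi(w)\le1$. By (3), (4), (6) and Lemma 1, $F_\infty\le F\le F(0)\le\log2+O(1/L)$. So $F\le1$ and $\omega\in\mathcal B$ at all times when $L\ge r^{-7}$. We assume $L\ge r^{-7}$ in Lemmas 5–7.

**Lemma 4.** *For every subspace $E\subset\mathbb R^n$ there are $w^E\in\mathcal B$ and $C_E$ such that*

$$\|\rho(m)-w^E\|_p\le C_E\|\Pi_E\rho(m)\|_p\quad\text{for all }m\in E,\qquad \Phi(w^E)\le\log2\sum_{s:\,w^E_s>0}p_s .$$

*Proof.* For $v\in E$, let $\mathcal K_v$ be the closed cone of vectors $x$ with $x_sv_s\ge0$ for all $s$, and $x_s=0$ whenever $v_s=0$. A nonzero $x\in\mathcal K_v$ has $\langle x,v\rangle_p>0$, so $\Pi_Ex\ne0$. There are finitely many such cones. By compactness, $\|x\|_p\le C_E\|\Pi_Ex\|_p$ on all of them. Since $\rho$ is decreasing, $\rho(m)-\rho(m')\in\mathcal K_{m'-m}$, and so

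$$\|\rho(m)-\rho(m')\|_p\le C_E\|\Pi_E\rho(m)-\Pi_E\rho(m')\|_p\qquad(m,m'\in E).\tag{9}$$

Let $m^{(i)}$ minimize $\Phi(\rho(m))+\|m\|_p^2/(2i)$ over $E$. Comparison with $m=0$ bounds both terms by $\log2$. Hence $\Pi_E\rho(m^{(i)})=m^{(i)}/i\to0$. By (9), $\rho(m^{(i)})$ converges to some $w\in\mathcal B$ with $w\perp E$. Take $w^E=w$. The first claim follows from (9).

If $w_s>0$, then $m^{(i)}_s$ has a finite limit $m_s^*$, and convexity gives $\ell(m^*_s)\le\log2-w_sm^*_s$. Sum over these $s$ with weights $p_s$. The left side sums to $\Phi(w)$, and $\sum p_sw_sm_s^*=\lim_i\langle w,m^{(i)}\rangle_p=0$. ∎

Let $\mathcal S$ be the linear space of all score matrices $(\phi_u^\top X\phi_s)_{u,s}$. It does not depend on $r$, since $r$ can be absorbed into $X$. For a sign matrix $\chi\in\{-,0,+\}^{n\times n}$, define

$$\mathcal S_\chi=\{Z\in\mathcal S:Z_{us}=0\text{ whenever }\chi_{us}=0\},\qquad (J_\chi Z)_s=y_s\sum_{u:\,\chi_{us}=+}p_uy_uZ_{us}.$$

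Let $\mathcal E$ be the family of all sums of the subspaces $J_\chi\mathcal S_\chi$. At most $n$ summands are needed for any sum, so $|\mathcal E|\le3^{n^3}$. Put

$$\mathcal W=\{w^E:E\in\mathcal E\},\qquad\mathcal C=\Phi(\mathcal W),\qquad N=|\mathcal C|.$$

**These objects depend only on the pattern.** We call the elements of $\mathcal C$ *levels*. The largest level is $\log2$, attained at $E=\{0\}$. Distances to $\mathcal W$ are taken in the maximum norm.

**Lemma 5 (Error bound).** *There is a constant $C_1\ge1$ such that, for almost every $t$,*

$$\operatorname{dist}(\omega,\mathcal W)+\operatorname{dist}(F,\mathcal C)\le C_1\big(r^{-2}\|\dot\theta\|+\varepsilon\big).$$

*Proof.* Let $\chi_j$ be the sign matrix of $S^j$, and let $E=\sum_jJ_{\chi_j}\mathcal S_{\chi_j}\in\mathcal E$. Then $m=\frac1k\sum_jJ_{\chi_j}S^j\in E$.

Every unit vector $v\in E$ can be written as $\frac1k\sum_jJ_{\chi_j}Z^j$ with $Z^j\in\mathcal S_{\chi_j}$ and $\|Z^j\|_F\le C$. Indeed, only finitely many linear maps occur here, and none depends on $r$. Each $Z^j$ is the score matrix of some $X^j$ with $\|X^j\|_F\le Cr^{-2}$. By (5),

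$$\sum_j\langle\dot V^j,X^j\rangle=\frac1k\sum_{j,u,s}p_up_sy_uy_s\gamma^j_{us}Z^j_{us}.$$

A negative score has $\gamma^j_{us}=0$, and a zero score has $Z^j_{us}=0$. A positive score has $\gamma^j_{us}=\omega_s+O(\varepsilon)$ by Lemma 1. The right side is therefore $\langle\omega,v\rangle_p+O(\varepsilon)$. This gives

$$\|\Pi_E\omega\|_p\le C(r^{-2}\|\dot\theta\|+\varepsilon).$$

Lemma 4 now bounds $\omega-w^E$. Lemma 1 and the Lipschitz property of $\Phi$ bound $F-\Phi(w^E)$. ∎

The next proof is a Łojasiewicz-type length estimate.

**Lemma 6 (Small noise).** *Fix a constant $R$, and suppose $M(t_0)=O(1)$. Then $\varepsilon\le C_2\delta$ on $[t_0,t_0+RL]$, where $C_2\ge1$ may depend on $R$.*

*Proof.* Let $\vartheta=1/(64NC_1)$ and consider an interval $[t',t'']$ of length at most $\vartheta L$. Put $\Delta'=2C_1\varepsilon(t'')\ge1/L$. We bound the length of the trajectory on two sets of times.

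When $\operatorname{dist}(F,\mathcal C)>\Delta'$, Lemma 5 gives $\|\dot\theta\|\ge r^2\operatorname{dist}(F,\mathcal C)/(2C_1)$. By (6) and the substitution $x=F(t)$, the length accumulated at these times is at most

$$\frac{2C_1}{r^2}\int_{\{x\in[0,1]:\,\operatorname{dist}(x,\mathcal C)>\Delta'\}}\frac{dx}{\operatorname{dist}(x,\mathcal C)}\le\frac{4NC_1\log L}{r^2}.$$

At the other times, $F$ decreases by at most $2N\Delta'$ in total. By (6) and Cauchy–Schwarz, the length accumulated there is at most $(2N\Delta'\vartheta L)^{1/2}=M(t'')/4$.

Scores are $2$-Lipschitz in $\theta$. Hence $M(t'')\le M(t')+Cr^{-2}\log L+M(t'')/2$. Rearranging and iterating $\lceil R/\vartheta\rceil$ times gives $M=O(r^{-2}\log L)$, which is the claim. ∎

Fix such a *window* $[t_0,t_0+RL]$, and put $\Delta=2C_1C_2\delta=o(r^2)$. The *band* of a level $\lambda$ is $[\lambda-\Delta,\lambda+\Delta]$. By the same substitution, the time in the window that $F$ spends outside all bands is at most

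$$\frac{4C_1^2}{r^4}\int_{\operatorname{dist}(x,\mathcal C)>\Delta}\frac{dx}{\operatorname{dist}(x,\mathcal C)^2}\le\frac{8NC_1^2}{r^4\Delta}=O\Big(\frac L{\log^2L}\Big)<L.\tag{10}$$

**Lemma 7 (Steady residual).** *There is $\eta>0$, depending only on the pattern, with the following property. Suppose $F$ stays in the band of $\lambda$ on a subinterval $I$ of the window of length at least $L$. Then there is $w\in\mathcal W$ with $\Phi(w)=\lambda$ such that $\tilde\omega_s\ge\eta$ throughout $I$ whenever $w_s>0$.*

*Proof.* Choose $\eta$ so small that:

- distinct points of $\mathcal W$ are more than $3\eta$ apart;
- their nonzero coordinates exceed $3\eta$;
- distinct levels differ by more than $2\eta\operatorname{Lip}(\Phi|_{\mathcal B})$.

Let $I'\subset I$ be the set where $\operatorname{dist}(\omega,\mathcal W)\ge\eta/2$. By Lemmas 5 and 6, $\|\dot\theta\|\ge cr^2$ almost everywhere on $I'$. Since $\int_I\|\dot\theta\|^2\le2\Delta$,

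$$|I'|\le C\Delta r^{-4}<L,\qquad\int_{I'}\|\dot\theta\|\le C\Delta r^{-2}=o(1).$$

By the first bound, $\omega$ comes within $\eta/2$ of some $w\in\mathcal W$. By the second bound and $\|\dot\omega\|_\infty\le C\|\dot\theta\|$, it cannot cross the shell between radii $\eta/2$ and $\eta$ around $w$ in either direction. Thus $\|\omega-w\|_\infty\le\eta$ throughout $I$. Lemma 1 and the choice of $\eta$ give $\Phi(w)=\lambda$, and $\tilde\omega_s\ge2\eta-o(1)$ whenever $w_s>0$. ∎

### C. Proofs for the Silent Stage: Theorems 1 and 2

*Proof of Theorem 1.* By (3), for small $r$ every score has the strict sign of the corner of its block. This remains true on an open cone around $V(0)$. On that cone $g_\infty=0$ by (4), so the gradient vanishes. ∎

*Proof of Theorem 2.* Lemma 2(iii) and $\kappa\le1/(4kL)$ show that no contact occurs before time $4kL(\log(1/r)-C)$. Until then $m=0$ by (4), and $M=O(1)$ by Lemma 2(i). Lemma 1 gives $0\le F-\log2\le C/L$ and

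$$\Lambda(t)=\big(1-O(1/L)\big)\frac t{4kL}.\tag{11}$$

Hence $e^{-\Lambda(t)}=e^{-t/(4kL)}+O(1/L)$, and Lemma 2(i) and (iii) give the formula for the weights. Apply this to every column and multiply time by $k$. ∎

### D. Proof for the Specialized Stage: Theorem 3

We take the event that the single block is aligned. The indices $u^*$ and $s^*$ are independent, identically distributed, and independent of $a$. With $\varphi=\Pr(y_{u^*}=1)$, the event has probability $\frac12(\varphi^2+(1-\varphi)^2)\ge\frac14$. For $\mathcal Q$ both vertices are negative, so the probability is $\frac12$.

Before contact the scores are $O(1)$, so $\kappa=\Theta(1/L)$. Lemma 2(ii) becomes $-\dot\mu=\Theta(1/L)(\mu+r\tau)$. Hence $t_c=\Theta(L\log(1/r))$.

Define

$$U=\log2-F,\qquad Y=\sum_sp_s\mathbb E[\rho(\hat m_s)\hat m_s],\qquad\nu=r\|V\|_F .$$

Homogeneity gives $\langle V,\dot V\rangle=Y$, so $\dot\nu=r^2Y/\nu$ when $\nu>0$. Taylor's theorem gives $0\le\log2-\ell(x)-\rho(x)x\le x^2/8$, and convexity gives $\log2-\ell(x)\le x/2$.

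Any two scores differ by at most $6\nu$. If $U>0$, then $m\ne0$, so the scores take both signs by (4). All of them are then at most $6\nu$ in absolute value. Therefore

$$Y\le U\le3\nu\ \text{ always},\qquad U-Y\le5\nu^2\ \text{ if }U>0.\tag{12}$$

*Lower bound.* By (12), $\dot\nu\le3r^2$ almost everywhere, so $U(t)\le O(r)+9r^2t$. Also $U\le0$ until $t_c$. Any constant gain thus takes time $\Omega(L\log(1/r)+r^{-2})$.

*Upper bound.* At $t_c$ we have $m=0$ and all scores are $O(r\tau)$, so $U(t_c)\ge-O(r^2\tau^2)$. By (5) the scores have bounded velocity, so $\tilde\omega_{s^*}$ is bounded below on $[t_c,t_c+1]$. Lemma 3 gives a time $t_1\le t_c+1$ at which $\nu=O(r\tau)$ and $U/\nu\ge4c_2$, for a constant $c_2>0$.

As long as $U/\nu\ge2c_2$ and $\nu\le c_2/5$, (12) gives $Y/\nu\ge c_2$, and hence $\dot\nu\ge c_2r^2$. By (6) and Cauchy–Schwarz, $\dot U\ge Y^2/\|V\|_F^2=Y\dot\nu/\nu$. Consequently,

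$$\frac d{dt}\frac U\nu\ge-\frac{(U-Y)\dot\nu}{\nu^2}\ge-5\dot\nu .$$

So $U/\nu\ge3c_2$ until $\nu$ reaches $c_2/5$, which takes time at most $1/(5r^2)$. At that moment $U\ge c_1:=3c_2^2/5$. ∎

### E. Proof for the Specialized Stage: Theorem 4

**The initialization schedules the arrivals.** For each vertex $v$, choose a closed ball $O_v\subset\mathbb R^{d_0}$ of positive radius such that, for every $\beta\in O_v$, the map $s\mapsto\beta\cdot\xi_s$ is uniquely minimized at $v$. If $\alpha,\beta\in O_v$, then $u^*=s^*=v$. By compactness, $|\log h_\pm|\le H$ in this case, with $H$ depending only on the pattern.

Put $\Gamma=2H+6$. For $i\in[2N+1]$, define *round $i$* as the set of times with

$$-i\Gamma\le\Lambda(t)-\log(1/r)\le-(i-1)\Gamma .$$

Say that a block has *type* $(v,i)$ if $\alpha,\beta\in O_v$, $a>0$ and $|\log a+(i-\frac12)\Gamma|\le1$. Such a block is aligned. If the clock completes round $i$, then by Lemma 2(iii) the block makes contact in that round, at least one clock unit from both ends.

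Each type has probability at least some $c_0>0$, which depends only on the pattern because $N$, $\Gamma$ and the balls do. Blocks are independent. So with probability at least $1-n(2N+1)ke^{-c_0k}$, every column contains a block of every type. We work on this event and fix a column.

**Choice of the window.** Choose a constant $B\ge(2N+1)\Gamma$ so large that no contact occurs before $t_0=4kL(\log(1/r)-B)$. Then $M(t_0)=O(1)$, and (11) gives

$$-B-o(1)\le\Lambda(t_0)-\log(1/r)\le-B.$$

Let $\bar\lambda>0$ be the midpoint of $\pi\log2$ and the smallest level strictly above $\pi\log2$. On $\mathcal B$ we have $\sum_sp_sw_s(1-w_s)\ge c\,\Phi(w)$. Lemma 1 thus gives $kL\kappa\ge cF-O(\varepsilon)$.

By Lemma 6, there is therefore a constant $c_*>0$, independent of $R$, such that for small $r$ we have $\kappa\ge c_*/L$ at all times of the window $[t_0,t_0+RL]$ with $F\ge\bar\lambda$. Take $R=1+(B+1)/c_*$.

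**The loss falls below $\bar\lambda$.** Suppose instead that $F\ge\bar\lambda$ on $[t_0,t_0+(R-1)L]$. Then the clock completes all rounds within this interval. Each round lasts at least $4kL\Gamma\ge L$. By (10), $F$ visits a band in every round.

There are $2N+1$ rounds and $N$ bands, so some band is visited in three different rounds. Since $F$ is nonincreasing, it stays in that band throughout the middle one, say round $i$. The level $\lambda$ of this band is at least $\bar\lambda-\Delta>\pi\log2$.

Apply Lemma 7 to round $i$, and obtain $w\in\mathcal W$ with $\Phi(w)=\lambda>\pi\log2$. By Lemma 4, the support of $w$ has probability greater than $\pi$, so it contains a vertex $v$. Hence $\tilde\omega_v\ge\eta$ throughout the round.

A block of type $(v,i)$ has $[t_c,t_c+1]$ inside the round. By Lemma 3, $F$ decreases during the round by at least $c\eta r\tau\ge c\eta r^2$. The band has width $2\Delta=o(r^2)$, which is a contradiction.

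**Completion.** It follows that $F<\bar\lambda$ during the last $L$ time units of the window. By (10), $F$ visits a band during that time. The level of this band is below $\bar\lambda+\Delta$, so it is at most $\pi\log2$. By monotonicity, $F\le\pi\log2+\Delta$ for all $t\ge t_0+RL$. Average over the columns and multiply time by $k$. ∎

### F. Proofs of the Corollaries

*Proof of Corollary 1.* In both cases $K_L\ge\pi\log2$ everywhere. This is trivial for $\pi=0$. For $\mathcal Q$, the score of the middle key is the average of the scores of the two outer keys. Convexity of the ReLU then gives $g_\infty\le0$. Half of the queries are positive, so $K_L\ge K_\infty\ge\frac12\log2$.

Theorem 4 now gives near-optimality and the first limit, since $\delta\to0$ as $L\to\infty$. For fixed $t$ and large $L$ we have $t\le T-CL$, so Theorem 2 gives the second limit. ∎

*Proof of Corollary 2.* A standard Gaussian $a$ has $\mathbb Ea_+=1/\sqrt{2\pi_0}$, so $\mathbb EG^+=k\bar z\bar z^\top/\sqrt{2\pi_0}$. A $d\times d$ matrix with independent centered entries of bounded sub-Gaussian norm has operator norm $O(\sqrt d)$ with probability at least $1-2e^{-d}$ [17, Theorem 4.4.5]. Apply this to $G$ and to $G^+-\mathbb EG^+$, and substitute into (a.2) with $d=k(d_0+1)$. ∎
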